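# A Sharp Heterogeneity Threshold for Decentralized Low-Rank Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized LoRA (`Dec-LoRA`) trains low-rank adapters by alternating local gradient steps with averaging of the factors between neighbors. It is known to approach stationary points. We ask whether the point it reaches contains the update that the clients have in common.

We study least-squares adaptation of a wide layer, where each client's target is a shared rank-one update of strength $\sigma$ plus a private Gaussian part of strength $\zeta$. A server recovers the shared update once $\sigma\gg\zeta/\sqrt n$, so sufficiently many clients always suffice. On a long ring with a small step size $\eta$, we prove instead that there is an asymptotically sharp threshold at
$$\sigma_c=(3\eta\zeta^4/16)^{1/3},$$
independent of $n$ and of the spectral gap. Above it, `Dec-LoRA` with suitable weight decay learns a constant fraction of the shared update, at every rank. Below it, rank-one `Dec-LoRA` converges to adapters that are asymptotically orthogonal to the shared update at every client. The same holds at every rank under the standard balancing penalty. Both results concern the limit of the full nonlinear iteration, and the main tool is a sharp inequality for inverses of tridiagonal matrices.

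## 1 Introduction

Low-Rank Adaptation (LoRA) [2] fine-tunes a frozen weight matrix by adding a product $BA$ of two thin factors. Ghiasvand, Alizadeh and Pedarsani [1] introduced a serverless version, `Dec-LoRA`, in which each client averages the two factors with its neighbors. They proved an $O(T^{-1/2})$ stationarity rate and evaluated the method extensively on rings.

Their bound on the consensus error grows like $n^4$ on a ring of $n$ clients. In their experiments, however, a ring of 100 clients comes within one accuracy point of the complete graph on i.i.d. data, and the gap widens as the data become more heterogeneous. A stationarity bound also does not say what has been learned. This suggests a question: *when the common task is hidden under each client's own variation, does a sufficiently large network find it?*

With a server it does, because the variation averages out. We show that on a ring the answer depends on the step size, and we locate the transition. Our contributions are as follows. **(1)** We prove that below $\sigma_c$, every stable fixed point of `Dec-LoRA` in the region containing its iterates misses the shared update, however many clients take part. This covers rank one, and every rank with a balancing penalty. **(2)** We prove a matching positive result, which identifies the critical step size $16\sigma^3/(3\zeta^4)$, including its constant. **(3)** We establish a sharp inequality for tridiagonal matrices, which shows that the nonlinearity cannot lower the threshold. **(4)** We observe that the failure requires both the factorization and the sparse network. Related work is discussed in Appendix A.

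## 2 Preliminaries

### 2.1 Low-Rank Adaptation with a Shared Task

Let $W\in\mathbb R^{d\times d}$ denote the update to the frozen weights. Client $i$ has the loss
$$f_i(W)=\tfrac12\|W-M_i\|^2,\qquad M_i=\sigma uv^T+\zeta G_i .$$
Here $u,v$ are fixed unit vectors, $0<\sigma\le\zeta$, and all entries of $G_1,\dots,G_n$ are independent $\mathcal N(0,1/d)$. This is the least-squares loss of a linear layer with isotropic inputs.

A new client drawn from this model has expected loss $\frac12\|W-\sigma uv^T\|^2$ plus a constant. For such a client, an adapter with $u^TWv=0$ is no better than the pre-trained model.

### 2.2 The Ring Topology

As in [1], the $n\ge3$ clients form a ring. The mixing matrix $Q=[q_{ij}]$ gives weight $1/3$ to a client and to each of its two neighbors. Its eigenvalues $\frac13+\frac23\cos(2\pi k/n)$ lie in $[-\frac13,1]$.

### 2.3 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, $\rho$ for the spectral radius, and $\circ$ for the entrywise product. A scalar added to an operator means that multiple of the identity. The letters $c,C$ denote positive absolute constants. "With high probability" refers to $d\to\infty$ with all other parameters fixed.

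## 3 The Algorithm

Client $i$ holds $B_i\in\mathbb R^{d\times r}$ and $A_i\in\mathbb R^{r\times d}$, which we stack as $z_i=[B_i;A_i^T]$. Its training objective is
$$F_i(z_i)=f_i(B_iA_i)+\frac\lambda2\|z_i\|^2+\frac\gamma8\|B_i^TB_i-A_iA_i^T\|^2,\qquad \gamma\in\{0,1\}.$$
One communication round is
$$z_i^{(t+1)}=\sum_j q_{ij}\Big(z_j^{(t)}-\eta\nabla F_j(z_j^{(t)})\Big).\tag{1}$$
For $\gamma=0$, this is `Dec-LoRA` with one exact local step and weight decay $\lambda$. The choice $\gamma=1$ adds the balancing penalty that is common in matrix factorization [3].

A fixed point of (1) is called *stable* if the Jacobian there has spectral radius at most one.

## 4 Convergence Analysis

The main difficulty is that the clients need not be close to consensus. Their factor norms act as damping coefficients, which depend on the data, vary along the ring, and may differ between $A$ and $B$. Such damping could conceivably filter out the private components and expose the shared one. We must exclude this for every damping pattern at once.

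Define
$$\sigma_c=\Big(\frac{3\eta\zeta^4}{16}\Big)^{1/3},\qquad \lambda_-=3\sigma_c,\qquad \lambda_+=\hat\sigma+\frac{2\sigma_c^{3/2}}{\hat\sigma^{1/2}},\quad\text{where }\hat\sigma=\max\{\sigma,\sigma_c\}.$$
By the AM–GM inequality, $\lambda_+>\lambda_-$ exactly when $\sigma>\sigma_c$. Throughout, $\varepsilon>0$ is smaller than a suitable absolute constant.

**Assumption 4.1.** The parameters satisfy $64r\eta\zeta^2/\varepsilon\le\lambda\le\varepsilon/\eta$ and $n^2\eta\sigma_c\ge1/\varepsilon$.

**Assumption 4.2.** Given the data, $z^{(0)}$ has a density and lies in $\mathcal Z=\{z:\eta\|z_i\|^2\le\varepsilon\text{ for all }i\}$.

**Remark 4.3.** Fix any $\sigma,\sigma_c,\lambda>0$ and any $r$, and set $\eta=16\sigma_c^3/(3\zeta^4)$. The condition on $\lambda$ then holds for all large $\zeta$, so weight decay far smaller than the signal is allowed. The condition on $n$ says that $\zeta/\sqrt n$ is small compared with $\sigma_c$. Assumption 4.2 covers the usual LoRA initialization, if it lies inside $\mathcal Z$, after an arbitrarily small random perturbation.

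We first show that the iteration has a limit.

**Lemma 4.4.** *Under Assumptions 4.1 and 4.2, with high probability the iterates remain in $\mathcal Z$ and converge to a stable fixed point.*

Our main result describes this limit.

**Theorem 4.5.** *For every $\delta\in(0,1)$ there is $\varepsilon_0>0$, depending only on $\delta$, with the following property. Let Assumptions 4.1 and 4.2 hold with $\varepsilon\le\varepsilon_0$, and let $(B_i,A_i)_{i\le n}$ be the limit of (1).*

*(a) Suppose that $\sigma\le(1-\delta)\sigma_c$, and that $r=1$ or $\gamma=1$. Then*
$$\max_i\big(\|B_i^Tu\|+\|A_iv\|\big)\to0\quad\text{in probability as }d\to\infty .$$
*If also $\lambda\le2\sigma_c$, then with high probability $\frac1n\sum_i\langle M_i,B_iA_i\rangle\ge\lambda\sigma_c/10$.*

*(b) Suppose that $\sigma\ge(1+\delta)\sigma_c$ and $\lambda_-+\delta\sigma\le\lambda\le\lambda_+-\delta\sigma$. Then, for every $r$ and either $\gamma$, with high probability*
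$$u^T\Big(\frac1n\sum_{i=1}^nB_iA_i\Big)v\ \ge\ \frac{(\lambda-\lambda_-)(\lambda_+-\lambda)}{5\sigma}.$$

*These conclusions hold uniformly over all stable fixed points in $\mathcal Z$.*

**Remark 4.6.** In case (a), both aggregates considered in [1], the average of the products and the product of the averages, miss the shared update. The second claim in (a) shows that the adapters have not simply decayed to zero: they are fitted to the private components.

**Remark 4.7.** The threshold can be written as $\sigma=\zeta/\sqrt{n_{\rm eff}}$ with $n_{\rm eff}=4/\sqrt{3\eta\sigma}$. Thus a long ring has the detection threshold of a server with $n_{\rm eff}$ clients. The constant is sharp when the weight decay is tuned. For the fixed choice $\lambda=\sigma/2$, the theorem gives failure for $\sigma<\sigma_c$ and success for $\sigma>6\sigma_c$.

### 4.1 Proof Steps

Replacing $z$ by $\sqrt\eta\,z$ and $(\sigma,\zeta,\lambda)$ by $\eta(\sigma,\zeta,\lambda)$ preserves all statements. **We therefore set $\eta=1$ in all proofs.** We work on the event $\max_i\|M_i\|_2\le4\zeta$, which has high probability. Assumption 4.1 gives $4\zeta\le\varepsilon/2$. Write $N_i=\|z_i\|^2$.

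**Freezing the damping.** View $z$ as an element of $\mathbb R^{\mathcal I}\otimes\mathbb R^d$, where $\mathcal I=[n]\times\{b,a\}\times[r]$ records the client, the factor and the column. The matrix $Q$ acts on the client index. We use the following operators.

- $E_i$ exchanges the $b$ and $a$ coordinates of client $i$ and vanishes on the other clients. We set $E=\sum_iE_i$.
- $U$ is the isometry for which $U^Tz=(B_i^Tu,A_iv)_i$.
- $\mathcal M$ is given by $(\mathcal Mz)_i=[M_iA_i^T;M_i^TB_i]$. Thus $\mathcal M=\sigma UEU^T+\zeta\mathcal G$, where $\mathcal G$ is built from the $G_i$ in the same way.

The local step sends $z$ to $\mathcal Dz$, where $\mathcal D=D\otimes I+\mathcal M$ and $D=D(z)$ is block diagonal with $r\times r$ blocks. For $\gamma=0$, the $b$ and $a$ blocks of client $i$ are $1-\lambda-A_iA_i^T$ and $1-\lambda-B_i^TB_i$. For $\gamma=1$, both blocks equal the mean of these two matrices. On $\mathcal Z$ we have $1-2\varepsilon\preceq D\preceq1-\lambda$. A fixed point satisfies
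$$\mathcal Hz=0,\qquad \mathcal H:=\mathcal D-\mathcal DQ\mathcal D .\tag{2}$$

**The wide limit.** Let $\mathcal F$ be the $\ell^2$ space of finite words over $[n]$, with empty word $\emptyset$. Let $\ell_i$ prepend the letter $i$, let $s_i=\ell_i+\ell_i^*$, and let $\Pi$ project onto $\emptyset$. On $\mathbb R^{\mathcal I}\otimes\mathcal F$, define
$$\mathcal M_\sigma=\zeta\sum_iE_i\otimes s_i+\sigma E\otimes\Pi,\qquad \mathcal D_\sigma=D\otimes I+\mathcal M_\sigma,\qquad \mathcal H_\sigma=\mathcal D_\sigma-\mathcal D_\sigma Q\mathcal D_\sigma .$$
The subscript $0$ means that $\sigma$ is replaced by zero.

We use four lemmas, proved in Appendix B. The first transfers stability to the limit.

**Lemma 4.8.** *Every sequence of dimensions has a subsequence along which the following holds almost surely. Take any stable fixed points $z\in\mathcal Z$, and any further subsequence along which $D$ and all $N_i$ converge. With these limiting values:*

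1. *$\mathcal H_0\succeq0$.*
2. *If $U^Tz\not\to0$, then $\mathcal H_\sigma\varphi=0$ for some $\varphi$ with $\varphi_\emptyset\ne0$.*
3. *$Q-I+\mathcal M_\sigma\preceq(1+8\varepsilon)\lambda+2\,\mathrm{diag}(N_i)$.*

The second is the source of the constant $16/3$. It will be applied with $h\approx2/3$, the diagonal entry of $I-Q$.

**Lemma 4.9.** *Let $H_1,H_2$ be positive definite tridiagonal matrices of the same size, with diagonal entries at most $h$. Then*
$$\big\|H_1^{-1/2}H_2^{-1/2}\big\|_2^3\le8h\,\rho\Big((H_1^{-1}\circ H_1^{-1})(H_2^{-1}\circ H_2^{-1})\Big).$$

In our application, the left side measures amplification of the shared component. The right side measures amplification of the private components, which stability keeps bounded. This leads to the third lemma.

**Lemma 4.10.** *Suppose that $r=1$ or $\gamma=1$, that $\mathcal H_0\succeq0$, and that $\sigma<(1-C\sqrt\varepsilon)\sigma_c$. Then every null vector of $\mathcal H_\sigma$ vanishes at $\emptyset$.*

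The last lemma identifies the two ends of the weight decay window.

**Lemma 4.11.** *With high probability, $\zeta\mathcal G\preceq I-Q+(1+C\sqrt\varepsilon)\lambda_-$. Moreover, there is a unit vector $\psi\in\mathbb R^{\mathcal I}\otimes\mathcal F$, with squared norm $1/n$ on each client, such that $\langle\psi,(Q-I+\mathcal M_\sigma)\psi\rangle\ge(1-C\sqrt\varepsilon)\lambda_+$.*

**Proof of Theorem 4.5.** By Lemma 4.4, it suffices to treat all stable fixed points in $\mathcal Z$. The matrices $D$ and the numbers $N_i$ range over compact sets that do not depend on $d$. Hence a conclusion that holds along all the subsequences in Lemma 4.8 holds in probability, uniformly over these fixed points.

Testing part 3 of Lemma 4.8 on $\psi$ gives, with high probability,
$$\frac1n\sum_iN_i\ge\frac{\lambda_+-\lambda}2-C\sqrt\varepsilon\,(\lambda_++\lambda).\tag{3}$$

For (a), parts 1 and 2 of Lemma 4.8 together with Lemma 4.10 give $U^Tz\to0$. For the second claim, note that a fixed point has $\|z\|=\|Q\mathcal Dz\|\le\|\mathcal Dz\|$. Summing inequality (4) of Appendix B.1 over the clients therefore gives
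$$4\sum_i\langle M_i,B_iA_i\rangle\ge\lambda\sum_iN_i .$$
Now apply (3) with $\lambda_+=3\sigma_c$ and $\lambda\le2\sigma_c$.

For (b), put $w=\mathcal Dz$. We have $\mathcal D^{-1}\succeq2-\mathcal D\succeq1+\lambda-\mathcal M$. By (2) and Lemma 4.11,
$$0=\langle w,(\mathcal D^{-1}-Q)w\rangle\ge(\lambda-\lambda_--C\sqrt\varepsilon\,\sigma)\|w\|^2-\sigma\langle U^Tw,EU^Tw\rangle .$$
Since $\|w-z\|\le3\varepsilon\|z\|$ and $\lambda\le\lambda_+\le3\sigma$, we may replace $w$ by $z$ at the cost of enlarging $C$. This gives
$$2\sigma\sum_iu^TB_iA_iv\ge(\lambda-\lambda_--C\sqrt\varepsilon\,\sigma)\sum_iN_i .$$
Combining this with (3), and taking $\sqrt\varepsilon$ small compared with $\delta$, proves (b). $\square$

## 5 Comparison with Centralized LoRA and Full Fine-Tuning

**Centralized LoRA.** With a server, (1) becomes gradient descent for the target $\bar M=\frac1n\sum_iM_i$. With high probability, $\|\bar M-\sigma uv^T\|_2\le3\zeta/\sqrt n$. For $r=1$, the nonzero critical points are singular components of $\bar M$ shrunk by $\lambda$, and only the leading one is stable. So for $\lambda<\sigma$ and large $n$, the limit is $(\sigma-\lambda)uv^T+O(\zeta/\sqrt n)$.

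**Full fine-tuning on the ring.** Suppose the clients run decentralized gradient descent on the $f_i$ with full matrices $W_i$. All Hessians are equal, so the average of the $W_i$ follows centralized gradient descent exactly and converges to $\bar M$. Its shared component is $\sigma+o(1)$.

**An example.** Take $r=1$, $\sigma=1$, $\lambda=1/2$ and $\eta=6/\zeta^4$, with $\zeta$ large and $n\gg\zeta^2$. Both methods above retain the shared update, whereas `Dec-LoRA` retains none of it.

**Spectral-gap bounds.** The consensus bound in [1] scales as $\eta^2n^4$ on a ring, so it is informative only for $\eta=O(n^{-2})$. Theorem 4.5(b) guarantees learning at step sizes that do not shrink with $n$. Part (a) is consistent with [1], where $\eta$ tends to zero on a fixed network.

## 6 Conclusion

We determined when `Dec-LoRA` on a long ring learns a shared update that is hidden by client heterogeneity. In the model studied here, the step size must lie below $16\sigma^3/(3\zeta^4)$, and with suitable weight decay this is sufficient. At larger step sizes the iteration still converges, but its adapters carry only private components, and adding clients does not help.

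## Appendix A Related Work

### A.1 LoRA Theory

Following [1], decentralized LoRA has been analyzed with truncated-SVD aggregation [4] and with alternating updates [5]. These works give upper bounds on optimization and consensus errors. In the centralized setting, [6] shows that LoRA aligns with singular subspaces of the initial gradient. Distributed matrix factorization has a benign landscape when only one factor is shared [7]. *We are not aware of an earlier sharp recovery threshold for gossip on both factors.*

### A.2 Decentralized Learning

Vogels et al. [8] replace the spectral gap by an effective number of neighbors in convex stochastic optimization. Our $n_{\rm eff}$ is an analogue of their quantity. The stationary bias of decentralized SGD is analyzed in [9], and feature learning by decentralized ReLU networks in [10]. *Here, heterogeneity removes the shared component entirely beyond an explicit step size.*

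### A.3 Spiked Random Matrices

The server threshold $\zeta/\sqrt n$ is an instance of the BBP transition [11], and [12] treats such transitions for structured noise. The linearization of (1) at zero is an orbital Anderson model of the type introduced by Wegner; see [13]. The equation that determines $\sigma_c$ for this linear problem has the same form as the equation for the Larkin mass of elastic manifolds [14].

The representation on words and the self-consistent equation in Appendix B.4 are standard tools of free probability [15]. The two ingredients of Lemma 4.9 are related to Hardy inequalities on graphs [16] and to the comparison of exponential kernels in [17]. *What we add is that the linear threshold governs every stable fixed point of the nonlinear algorithm.*

## Appendix B Convergence Analysis

### B.1 Proof of Lemma 4.4

**Invariance.** Fix a client, drop its index, and put $W=BA$. Up to a constant,
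$$F(z)=\tfrac\lambda2N-\langle M,W\rangle+P(z),$$
where $P=\frac12\|W\|^2$ if $\gamma=0$ and $P=\frac18\|z^Tz\|^2$ if $\gamma=1$. In both cases $P$ is a quartic form satisfying
$$\|W\|^2\le2P,\qquad\|\nabla P\|^2\le2NP,\qquad\|\nabla^2P\|_2\le\tfrac32N .$$
For $N\le1$, it follows that $\|\nabla F\|^2\le3(\lambda^2+16\zeta^2+2P)N\le\lambda N+6P$. Also, $\langle z,\nabla F\rangle=\lambda N-2\langle M,W\rangle+4P$. Hence
$$\|z-\nabla F(z)\|^2\le(1-\lambda)N+4\langle M,W\rangle-\|W\|^2.\tag{4}$$
Since $\langle M,W\rangle\le4\zeta\sqrt r\|W\|$, the last two terms sum to at most $64r\zeta^2\le\varepsilon\lambda$. Averaging does not increase $\max_iN_i$. So both $\mathcal Z$ and the open set $\mathcal Z'=\{\max_iN_i<2\varepsilon\}$ are invariant.

**Convergence.** We use an energy of the type in [18]. Put
$$\Psi(z)=\tfrac12\|z\|^2-\sum_iF_i(z_i),\qquad w=\nabla\Psi(z),\qquad J=\nabla^2\Psi(z).$$
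The iteration is $z^+=Qw$, and $\|J-I\|_2\le3\varepsilon$ on the convex set $\mathcal Z$. Consider the polynomial $\mathcal E(z)=\langle z,w\rangle-\Psi(z)-\frac12\langle w,Qw\rangle$. With $\Delta z$ and $\Delta w$ denoting the changes over one round,
$$\mathcal E(z)-\mathcal E(z^+)=\Psi(z^+)-\Psi(z)-\langle w,\Delta z\rangle+\tfrac12\langle\Delta w,Q\Delta w\rangle\ge\tfrac14\|\Delta z\|^2,$$
where we used $Q\succeq-\frac13$. Moreover, $\nabla\mathcal E(z)=-J\Delta z$.

By [19], a bounded sequence converges if an analytic function decreases along it by at least a fixed multiple of the gradient norm times the step length, and decreases strictly whenever the point moves. These conditions hold here, so the iterates converge to a fixed point.

**Stability.** The restriction of $QJ$ to the range of $Q$ is injective. Indeed, $QJx=0$ with $x$ in that range implies $\langle x,Jx\rangle=0$. So the iteration maps $\mathcal Z'\cap\mathrm{range}(Q)$ to itself with invertible Jacobian.

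For such a map, the points converging to unstable fixed points form a null set [20]. The restriction retains every nonzero eigenvalue of $QJ$. Finally, $z^{(1)}$ has a density on $\mathrm{range}(Q)$, because $\nabla\Psi$ is a local diffeomorphism. Hence the limit is stable almost surely. $\square$

### B.2 Proof of Lemma 4.8

**Moments.** Consider an alternating product $X=G_{i_1}G_{i_2}^TG_{i_3}\cdots$ of length $k$. We use the asymptotic freeness of independent Gaussian matrices in the following form. For even $k$, the quantity $d^{-1}\mathrm{tr}\,X$ converges in probability to the number of non-crossing pairings that match equal indices. This number equals $(s_{i_1}\cdots s_{i_k})_{\emptyset\emptyset}$; see [15].

By orthogonal invariance, $u^TXu$ has the same limit. For odd $k$, invariance gives $u^TXv\to0=(s_{i_1}\cdots s_{i_k})_{\emptyset\emptyset}$. The analogous statements hold for products that start with a transpose.

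Pass to a subsequence along which these countably many limits, and the bound on $\|M_i\|_2$, hold almost surely. Let $p$ be any noncommutative polynomial in $\mathcal M$ whose coefficients are matrices on $\mathbb R^{\mathcal I}$ that do not mix $a$ with $b$. Expanding $p$ gives
$$d^{-1}\mathrm{tr}\,p(\mathcal M)\to\mathrm{tr}\,p(\mathcal M_0)_{\emptyset\emptyset},\qquad U^Tp(\mathcal M)U\to p(\mathcal M_\sigma)_{\emptyset\emptyset}.\tag{5}$$
In the first limit, the shared term drops out because it has bounded rank. In the second, each factor $uv^T$ splits a product exactly as $\Pi$ does. All norms are bounded, so (5) also holds when the coefficients vary with $d$ and converge.

**Part 1.** Stability gives $J^{1/2}QJ^{1/2}\preceq I$, that is, $J-JQJ\succeq0$. The difference $J-\mathcal D$ comes from differentiating $D(z)$, so its rank is at most $2nr^2$. Therefore $\mathcal H$ has a bounded number of negative eigenvalues.

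By (5), the spectral measure of $\mathcal H_0$ under the functional $X\mapsto\mathrm{tr}\,X_{\emptyset\emptyset}$ gives no mass to $(-\infty,0)$. This functional is faithful on matrices over the $C^*$-algebra generated by the $s_i$ [15]. Thus $\mathcal H_0\succeq0$.

**Part 2.** By (2), the spectral measure of $\mathcal H$ under $X\mapsto\mathrm{tr}\,U^TXU$ has an atom at zero of mass at least $\|U^Tz\|^2/(n\varepsilon)$. By (5), these measures converge weakly to the corresponding measure of $\mathcal H_\sigma$ at $\emptyset$. Since $\{0\}$ is closed, the limit also has an atom at zero.

**Part 3.** Put $T=\lambda+\frac32\mathrm{diag}(N_i)-\mathcal M$, so that $J\succeq I-T$ and $\|T\|_2\le3\varepsilon$. Stability gives
$$Q\preceq J^{-1}\preceq I+T+2T^2\preceq I+(1+8\varepsilon)\lambda+2\,\mathrm{diag}(N_i)-\mathcal M .$$
Test this inequality on vectors $p(\mathcal M)Uy$ and use (5). The claimed inequality follows on the span of the vectors $p(\mathcal M_\sigma)(y\otimes\emptyset)$.

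This span is dense. Projections onto clients isolate the operators $E_i\otimes(\zeta s_i+\sigma\Pi)$. The operator $\zeta s_i+\sigma\Pi$ sends a word $\alpha$ to $\zeta\cdot i\alpha$ plus words shorter than $i\alpha$. Density follows by induction on word length. $\square$

### B.3 Proof of Lemma 4.9 and Its Extension to Rings

By continuity, assume that all entries adjacent to the diagonal are nonzero. Conjugate each matrix by a diagonal sign matrix to make these entries negative. This replaces each inverse by its entrywise absolute value. The right side is unchanged, and the left side, which equals $\rho(H_1^{-1}H_2^{-1})^{3/2}$, does not decrease.

Let $H$ be either matrix. Put $m_i=(H^{-1})_{ii}$ and $m=\mathrm{diag}(m_i)$. A Gaussian vector with precision matrix $H$ is a Markov chain, so its correlations multiply along the path. Hence, for some increasing sequence $\tau_i$,
$$H^{-1}=m^{1/2}Km^{1/2},\qquad K_{ij}=e^{-|\tau_i-\tau_j|}.$$

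**First inequality.** Fix $i$. Let $c_\pm=K_{i,i\pm1}$, with value zero beyond the ends, and let $y_\pm=(1-c_\pm)/(1+c_\pm)$. Row $i$ of $K^{-1}$ has off-diagonal entries $-c_\pm/(1-c_\pm^2)$ and diagonal entry
$$\frac1{1-c_+^2}+\frac1{1-c_-^2}-1=\frac14\sum_\pm\Big(y_\pm+\frac1{y_\pm}\Big)\ge\frac1{y_++y_-}.$$
This diagonal entry equals $m_iH_{ii}\le hm_i$. The row sum is $(y_++y_-)/2$, which is therefore at least $1/(2hm_i)$. A symmetric matrix with nonpositive off-diagonal entries dominates the diagonal matrix of its row sums. Thus
$$H\succeq(2h)^{-1}m^{-2}.\tag{6}$$

**Second inequality.** The function $2e^{-2|\tau|}-e^{-|\tau|}$ has Fourier transform $6k^2/((4+k^2)(1+k^2))\ge0$. Hence $2K\circ K\succeq K$, and
$$S:=H^{-1}\circ H^{-1}\succeq\tfrac12m^{1/2}H^{-1}m^{1/2}.\tag{7}$$

**Combining the two.** Choose $x,y$ with $x^TH_1x=y^TH_2y=1$ and $x^Ty=\|H_1^{-1/2}H_2^{-1/2}\|_2$. They can be taken nonnegative, since passing to absolute values does not increase either quadratic form.

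Let $m,m'$ and $S_1,S_2$ correspond to $H_1,H_2$, and put $p_i=\sqrt{m_im_i'}$. By (7), the vectors $m^{1/2}x$ and $m'^{1/2}y$ have squared norm at most $2$ with respect to $S_1^{-1}$ and $S_2^{-1}$, respectively. Together with (6) and Cauchy–Schwarz, this gives
$$\sum_ip_ix_iy_i\le2\rho(S_1S_2)^{1/2},\qquad\sum_ip_i^{-2}x_iy_i\le2h .$$
Hölder's inequality now yields
$$(x^Ty)^3\le\Big(\sum_ip_ix_iy_i\Big)^2\sum_ip_i^{-2}x_iy_i\le8h\,\rho(S_1S_2).\qquad\square$$

To treat higher rank, we need a block version of the entrywise square. For a symmetric matrix $\Gamma$ with $r\times r$ blocks, define a map on symmetric block diagonal matrices $\Phi$ by
$$(\mathcal S[\Gamma]\Phi)_i=\sum_j\Gamma_{ij}\Phi_j\Gamma_{ji}.$$
This map is self-adjoint, with quadratic form $\mathrm{tr}(\Phi\Gamma\Phi\Gamma)$. It also preserves the cone of positive semidefinite $\Phi$. We use two kinds of monotonicity.

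- **(M1)** If $0\preceq\Gamma\preceq\Gamma'$, then $0\preceq\mathcal S[\Gamma]\preceq\mathcal S[\Gamma']$. The spectral radius of a product of two positive semidefinite operators is monotone in each factor.
- **(M2)** The spectral radius of a product of cone-preserving maps does not decrease when a cone-preserving map is added to a factor. This follows by applying powers of the product to $\Phi=I$.

**Lemma B.1.** *Let $H_a,H_b$ be positive definite matrices with $r\times r$ blocks that vanish unless the two clients are equal or adjacent on the ring. Let their diagonal blocks be at most $h\le1$, and put $R=\rho(\mathcal S[H_a^{-1}]\mathcal S[H_b^{-1}])$. Suppose either that $r=1$ and the off-diagonal entries are nonpositive, or that $H_a=H_b$. Then*
$$\|H_a^{-1/2}H_b^{-1/2}\|_2^{-1}\ge(8hR)^{-1/3}-C/n^2 .$$

*Proof.* In the first case, unroll each matrix $H$ periodically to a tridiagonal matrix $\tilde H$ on a path of $kn$ vertices. Write $H=h(I-X)$, where $X$ is entrywise nonnegative and $\rho(X)<1$. Walks on the path from a given vertex project injectively to walks on the ring. The Neumann series therefore shows that $\tilde H\succ0$ and that
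$$\sum_{j'\equiv j}(\tilde H^{-1})_{i'j'}\le(H^{-1})_{ij}\qquad\text{whenever }i'\equiv i\pmod n .$$
All terms are nonnegative, so the same inequality holds for the squared entries. Comparing row sums of powers shows that the value of $R$ for the path is at most its value for the ring.

Next, take vectors $x,y$ attaining $\|H_a^{-1/2}H_b^{-1/2}\|_2$ as in the previous proof, and extend them periodically. Their inner product is multiplied by $k$, and their quadratic forms become $k+O(1)$. Apply Lemma 4.9 and let $k\to\infty$.

In the second case, write $H=H_a=H_b$ and let $x$ be a unit eigenvector for $\lambda_{\min}(H)$. Put $\theta_i=\frac\pi2\,\mathrm{dist}(i,1)/\lfloor n/2\rfloor$, and consider the vectors $(x_i\sin\theta_i)_i$ and $(x_i\cos\theta_i)_i$. Their squared norms sum to one, and their quadratic forms sum to
$$\sum_{i,j}\cos(\theta_i-\theta_j)\,x_i^TH_{ij}x_j\le\lambda_{\min}(H)+C/n^2 .$$
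So one of them, say $x'$, has Rayleigh quotient at most $\lambda_{\min}(H)+C/n^2$. It also vanishes at some client.

At each of the other clients, choose a unit vector whose span contains $x_i'$. Let $V$ be the isometry with these $n-1$ columns. Then $\tilde H=V^THV$ is tridiagonal, its diagonal entries are at most $h$, and $\lambda_{\min}(\tilde H)\le\lambda_{\min}(H)+C/n^2$.

We also have $H^{-1}\succeq V\tilde H^{-1}V^T$. Testing (M1) on $\Phi=V\mathrm{diag}(p)V^T$ gives $\rho(\tilde H^{-1}\circ\tilde H^{-1})^2\le R$. Lemma 4.9 with $H_1=H_2=\tilde H$ finishes the proof. $\square$

### B.4 Proof of Lemma 4.10

We first record an estimate for the ring. Let $g(s)$ be the common diagonal entry of $(s+I-Q)^{-1}$. It is a Riemann sum, with error at most $C/(ns)$, for
$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{dk}{s+\frac23(1-\cos k)}=\big(s^2+\tfrac43s\big)^{-1/2}.$$
The corresponding error for $g'$ is at most $C/(ns^2)$. By Assumption 4.1, for $\sigma_c\le s\le5\varepsilon$,
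$$g(s)=(1+O(\sqrt\varepsilon))\frac{\sqrt3}{2\sqrt s},\qquad\zeta^2|g'(s)|=(1+O(\sqrt\varepsilon))\Big(\frac{\sigma_c}s\Big)^{3/2}.\tag{8}$$

**Step 1: a self-consistent equation.** For $\omega\in[0,1)$, put $\mathcal K=(\mathcal D_0-\omega\mathcal D_0Q\mathcal D_0)^{-1}$. Since $\mathcal H_0\succeq0$, we have $0\prec\mathcal K\preceq2/(1-\omega)$. For each $y\in\mathbb R^{\mathcal I}$, the equation
$$\phi=\omega Q(\mathcal D_0\phi+y\otimes\emptyset)\tag{9}$$
therefore has a unique square-summable solution. Its value at the empty word is $\phi_\emptyset=\Gamma y$, where
$$\Gamma=(\mathcal K-\mathcal D_0^{-1})_{\emptyset\emptyset}\succeq-2 .$$

The operator that changes sign on the $a$ coordinates and multiplies each word $\alpha$ by $(-1)^{|\alpha|}$ commutes with $Q$ and $\mathcal D_0$. Thus $\Gamma=\Gamma_b\oplus\Gamma_a$. If $\gamma=1$, then $E$ also commutes with both, so $\Gamma_a=\Gamma_b$.

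The restriction of $\phi$ to the words with suffix $i\alpha$ solves (9) with source $\zeta E_i\phi_\alpha$. Uniqueness gives
$$\phi_{i\alpha}=\zeta\Gamma E_i\phi_\alpha .\tag{10}$$
Substituting this into (9) at $\emptyset$ yields
$$\Gamma=\omega Q(\Theta\Gamma+I),\qquad\Theta:=D+\zeta^2\sum_iE_i\Gamma E_i\succeq1-3\varepsilon .$$
The matrix $\Theta$ is block diagonal, and the equation implies $(I-\omega Q\Theta)(I+\Gamma\Theta)=I$. Hence
$$H:=\Theta-\omega\Theta Q\Theta\quad\text{is invertible, with}\quad H^{-1}=\Gamma+\Theta^{-1}.\tag{11}$$
The symmetric matrix $H=H_b\oplus H_a$ is continuous in $\omega$ and positive definite at $\omega=0$. So it is positive definite for all $\omega<1$.

**Step 2: the stability bound.** Let $\mathcal C(\Phi)=\zeta^2\Gamma(\sum_iE_i\Phi E_i)\Gamma$. By (10), summing $\phi_\alpha\phi_\alpha^T$ over words of length $k$ and over an orthonormal basis of sources $y$ gives $\zeta^{-2}\mathcal C^{k+1}(I)$. This tends to zero as $k\to\infty$, because the solutions are square-summable.

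On diagonal blocks, $\mathcal C$ acts as $(\Phi_b,\Phi_a)\mapsto\zeta^2(\mathcal S[\Gamma_b]\Phi_a,\mathcal S[\Gamma_a]\Phi_b)$. Since this map preserves the cone,
$$\zeta^4\rho(\mathcal S[\Gamma_a]\mathcal S[\Gamma_b])\le1.\tag{12}$$

**Step 3: passing from $\Gamma$ to $H^{-1}$.** Let $\omega\ge1-\varepsilon$, and work within either factor. Since $H_{ii}=\Theta_i-\frac\omega3\Theta_i^2\succ0$, we have $\Theta_i\preceq4$. Also,
$$0\prec\Theta^{-1}H\Theta^{-1}=\Theta^{-1}-\omega Q\preceq5\varepsilon+I-Q .$$
Inverting and using (8) gives $(H^{-1})_{ii}\succeq g(5\varepsilon)\Theta_i^{-2}\succeq c\varepsilon^{-1/2}\Theta_i^{-1}$. By (11),
$$\Gamma_{ii}\succeq c\varepsilon^{-1/2},\qquad(H^{-1})_{ii}\preceq\kappa\Gamma_{ii},\quad\text{where }\kappa=1+C\sqrt\varepsilon.\tag{13}$$

Split $\Gamma=\Gamma^{\rm d}+\Gamma^{\rm o}$ into its diagonal and off-diagonal blocks, so that $\mathcal S[\Gamma]=\mathcal S[\Gamma^{\rm d}]+\mathcal S[\Gamma^{\rm o}]$. By (M2), inequality (12) remains true with $\Gamma^{\rm d}$ in place of $\Gamma$. Then (M1) and (13) give $\zeta^2\|\Gamma^{\rm d}\|_2\le C\sqrt\varepsilon$ for both factors. Consequently,
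$$\|\Theta-I\|_2\le C\sqrt\varepsilon,\qquad H_{ii}\preceq\tfrac23+C\sqrt\varepsilon .$$

The matrices $H^{-1}$ and $\Gamma$ have the same off-diagonal blocks. Therefore (13) gives
$$0\preceq\mathcal S[H^{-1}]\preceq\kappa^2\mathcal S[\Gamma^{\rm d}]+\mathcal S[\Gamma^{\rm o}].$$
Adding a cone-preserving map to the right side produces $\kappa^2\mathcal S[\Gamma]$. Applying (M1), then (M2), then (12), we obtain
$$\rho(\mathcal S[H_a^{-1}]\mathcal S[H_b^{-1}])\le\kappa^4\zeta^{-4}.$$
Lemma B.1 applies when $r=1$ and when $\gamma=1$. Since $n^{-2}\le\varepsilon\sigma_c$, it yields
$$\|H^{-1/2}EH^{-1/2}\|_2=\|H_a^{-1/2}H_b^{-1/2}\|_2\le1/\sigma',\qquad\sigma':=(1-C\sqrt\varepsilon)\sigma_c.\tag{14}$$

We note two consequences of $H\preceq\Theta+\Theta^2/3$. First, $H\preceq2$, so (14) gives $H\succeq\sigma'^2/2$. Second, $H\preceq2\Theta$, so (11) gives $-H^{-1}\preceq\Gamma\preceq H^{-1}$. In particular, $\Gamma$ and $\mathcal K_{\emptyset\emptyset}$ remain bounded as $\omega\uparrow1$.

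**Step 4: excluding the shared component.** Let $\mathcal H_\sigma\varphi=0$ and put $\mu=\varphi_\emptyset$. Then $\varphi=Q\mathcal D_\sigma\varphi$, which can be written as
$$(I-\omega Q\mathcal D_0)\varphi=\omega Q(\sigma E\mu\otimes\emptyset)+(1-\omega)\varphi .$$
Solving and evaluating at $\emptyset$ gives
$$\mu=\sigma\Gamma E\mu+(1-\omega)(\mathcal K\mathcal D_0\varphi)_\emptyset .$$
The last term is $O(\sqrt{1-\omega})$, by Cauchy–Schwarz for the form $\mathcal K$ and the boundedness of $\mathcal K_{\emptyset\emptyset}$. Using $\|H^{1/2}\Gamma H^{1/2}\|_2\le1$ and (14), we get
$$\|H^{1/2}\mu\|\le\frac\sigma{\sigma'}\|H^{1/2}\mu\|+O(\sqrt{1-\omega}).$$
Since $\sigma<\sigma'$ and $H\succeq\sigma'^2/2$, letting $\omega\uparrow1$ shows that $\mu=0$. $\square$

### B.5 Proof of Lemma 4.11

**The noise bound.** The operator $\mathcal G$ acts on each column separately. So consider unit vectors $z=(b_i,a_i)_i$ with $b_i,a_i\in\mathbb R^d$. Following [21], take independent $\nu_i\sim\mathcal N(0,1/d)$ and $\xi_i,\xi_i'\sim\mathcal N(0,I/d)$, and put
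$$X_z=\sum_i\big(b_i^TG_ia_i+\nu_i\|a_i\|\|b_i\|\big),\qquad Y_z=\sum_i\big(\|a_i\|\,\xi_i^Tb_i+\|b_i\|\,\xi_i'^Ta_i\big).$$
For two points $z,\tilde z$,
$$\mathbb EX_zX_{\tilde z}-\mathbb EY_zY_{\tilde z}=\frac1d\sum_i\big(\|a_i\|\|\tilde a_i\|-a_i^T\tilde a_i\big)\big(\|b_i\|\|\tilde b_i\|-b_i^T\tilde b_i\big)\ge0,$$
with equality when $z=\tilde z$. Slepian's inequality then says that $X$ is no more likely than $Y$ to exceed a given continuous threshold function at some $z$.

Let $L=s+I-Q$. Completing the square gives
$$2\zeta\sum_i\|a_i\|\,\xi_i^Tb_i\le\langle b,Lb\rangle+\zeta^2\sum_{i,j}(L^{-1})_{ij}\|a_i\|\|a_j\|\,\xi_i^T\xi_j .$$
We have $\xi_i^T\xi_j\to\delta_{ij}$, and the same argument applies with $a$ and $b$ exchanged. Hence, uniformly in $z$,
$$2\zeta Y_z\le\langle z,Lz\rangle+\zeta^2g(s)+o(1).$$
The terms involving $\nu_i$ are uniformly $o(1)$. Thus $\zeta\mathcal G\preceq I-Q+s+\zeta^2g(s)+o(1)$ with high probability. At $s=\sigma_c$, estimate (8) gives $s+\zeta^2g(s)=(1+O(\sqrt\varepsilon))\,3\sigma_c$, as required.

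**The test vector.** Put $s=\max\{\sigma,(1+C_0\sqrt\varepsilon)\sigma_c\}$ and $L=s+I-Q$. By (8), the absolute constant $C_0$ can be chosen so that $\chi:=\zeta^2|g'(s)|<1$. Define
$$\psi_\emptyset=\mathbf 1,\qquad\psi_{i\alpha}=\zeta L^{-1}E_i\psi_\alpha .$$
Then $\sum_i\|\psi_{i\alpha}\|^2=\chi\|\psi_\alpha\|^2$.  So $\psi$ is square-summable, and a fraction $1-\chi$ of its squared norm lies at $\emptyset$. By rotational symmetry, all clients carry the same squared norm.

Since $\zeta\sum_iE_i\psi_{i\alpha}=\zeta^2g(s)\psi_\alpha$, direct substitution gives
$$(Q-I+\mathcal M_s)\psi=(s+\zeta^2g(s))\psi .$$
The Rayleigh quotient of $Q-I+\mathcal M_\sigma$ at $\psi$ is therefore
$$s+\zeta^2g(s)-(s-\sigma)(1-\chi).$$
Either $s=\sigma$, or $1-\chi=O(\sqrt\varepsilon)$. In both cases, (8) shows that the quotient equals $(1+O(\sqrt\varepsilon))\lambda_+$. Normalizing $\psi$ completes the proof. $\square$

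## Appendix C Limitations

The theorem treats a ring, quadratic losses, Gaussian heterogeneity, exact gradients and one local step. It takes the width to infinity with the other parameters fixed, and it does not bound the number of rounds needed to reach the limit. Weight decay may be small compared with the signal, but our proof does not allow it to be zero.

Part (b) gives partial recovery for the average of the products. It makes no claim about the product of the averages. We have not proved part (a) for $r\ge2$ without the balancing penalty. In that case the damping blocks of the two factors need not commute, and our reduction to Lemma 4.9 does not apply.
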